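# INFORMATION THRESHOLDS FOR DATA-DRIVEN ESTIMATORS IN A PARTIALLY LINEAR MODEL WITH INDEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

Chen and Shiau proved that one spline smoothing parameter can be chosen from the data without harming the estimate of the parametric component of a partially linear model. We determine how much more can be chosen from the same data, when the errors are i.i.d. and independent of the covariates. If the mean of the covariates is left unpenalized, penalized least squares is efficient for *every* penalty that gives a consistent fit if and only if the errors have finite antitonic information, that is, Fisher information restricted to monotone scores. Under a product condition on rates, and for covariates with all moments, a rounded backfitting estimator is efficient for *every* consistent smoothing algorithm if and only if the Fisher information is finite. The root-$n$ rate even survives inconsistent fits. The critical in-sample error is the inverse square root of the relevant information. This is proved for normal covariates in the first case, and for a consistent start and a root-$n$ accurate covariate mean in the second. No sample splitting, entropy bound or stability condition is used. As an application, under sub-Gaussian errors with finite antitonic information and conditions on the bias, GCV and Mallows' $C_L$ can choose among $\exp\{o(n)\}$ smoothers of trace $o(n)$ at no cost in efficiency.

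*Key words and phrases.* Partial splines, partial regression, overfitting, generalized cross validation, Fisher information, maximal inequality, efficient estimators.

## 1. Introduction.

Consider the semiparametric regression model

$$y_i=x_i^T\beta+g(t_i)+e_i,\qquad x_i=h(t_i)+z_i,\qquad i=1,\dots,n. \tag{1}$$

Here $\beta\in\mathbb R^d$, the $t_i$ are fixed points of an arbitrary set, and $g$ and $h$ are unknown. The $e_i$ and the $z_i$ form two independent i.i.d. sequences with mean zero. In matrix form, $\mathbf y=X\beta+\mathbf g+\mathbf e$ and $X=H+Z$.

Chen and Shiau (1994) asked whether the sample can be used twice, first to choose a smoother and then to estimate $\beta$. They proved that it can when the choice is one spline smoothing parameter and the functions are very smooth. In current practice the data also choose variables, knots, kernels and features. We study three estimators that allow such choices.

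(i) A *penalized least squares estimator* $(\hat\beta,\hat{\mathbf g})$ minimizes

$$\|\mathbf y-Xb-\mathbf f\|^2+J(\mathbf f),\qquad b\in\mathbb R^d,\ \mathbf f\in\mathbb R^n. \tag{2}$$

The penalty $J=J_n$ is any nonrandom function with values in $(-\infty,\infty]$ that is bounded below. It need not be convex. The partial spline estimator is an example. So is least squares over any class of functions, such as free-knot splines, trees or neural networks.

(ii) The *partial regression estimator* [Speckman (1988)] based on a symmetric smoother matrix $S_j$ is

$$\hat\beta_j=\{X^T(I-S_j)^2X\}^{-1}X^T(I-S_j)^2\mathbf y. \tag{3}$$

We let generalized cross validation (GCV) or Mallows' $C_L$ choose from an arbitrary list $S_1,\dots,S_N$.

(iii) The *backfitted partial regression estimator* uses any nonrandom Borel map $\mathcal A=\mathcal A_n:\mathbb R^n\to\mathbb R^n$, which we call an algorithm, and any estimate $\hat H$ of $H$ computed from $X$. Put $\hat Z=X-\hat H$, and let $[b]$ be $b$ rounded to the lattice $n^{-1/2}\mathbb Z^d$. From a starting value $b_0$, iterate

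$$b_{k+1}=T(b_k),\qquad T(b)=(\hat Z^TX)^{-1}\hat Z^T\{\mathbf y-\mathcal A(\mathbf y-X[b])\}, \tag{4}$$

and stop after $K=\lceil(\log n)^2\rceil$ steps. If $\mathcal A=S_j$, $\hat H=S_jX$ and rounding is omitted, the fixed point is (3).

Two things can spoil these estimators. One is the smoothing bias found by Rice (1986). It is absent when $h$ is constant [Heckman (1986)], and it is reduced by smoothing $X$ as well as $\mathbf y$ [Speckman (1988), Chen and Shiau (1991)]. The other is overfitting. The term $n^{-1/2}Z^T(\hat{\mathbf g}-\mathbf g)$ need not be small, because $\hat{\mathbf g}$ depends on $Z$.

Chen and Shiau (1994) bounded such terms uniformly over the candidate smoothers. For general classes, this approach leads to entropy conditions of Donsker type [Mammen and van de Geer (1997), Murphy and van der Vaart (2000)]. These can be avoided by splitting the sample [Chernozhukov et al. (2018)], as is also done in the recent sharp results for general learners [Gu (2026)]. They can also be avoided by assuming that the algorithm is stable [Chen, Syrgkanis and Austern (2022)]. More is known under special structure. Donald and Newey (1994) and Cattaneo, Jansson and Newey (2018) treat large fixed linear sieves. Bellec and Zhang (2023) treat convex penalties with normal designs and errors. Zhao, Witten and Shojaie (2021) justify ordinary intervals after the lasso when the selected set is asymptotically nonrandom.

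Apart from sample splitting, these approaches all restrict the method. We ask instead what is true of all methods.

QUESTION. *For which error distributions, and up to what error of the fit, is overfitting harmless whatever method produced the fit?*

The answer is given by the Fisher information $\mathcal I$ of the errors and by its monotone version $\mathcal I_\uparrow$. Consistent penalized least squares fits are always free of first-order overfitting bias exactly when $\mathcal I_\uparrow<\infty$ (Theorems 1 and 4). For arbitrary algorithms in (4), and covariates with all moments, the condition is $\mathcal I<\infty$ (Theorems 3 and 4). Neither condition is needed for least squares in a linear model of fixed dimension.

When the fit is not consistent, the critical root mean squared errors for root-$n$ estimation are $\mathcal I_\uparrow^{-1/2}$ and $\mathcal I^{-1/2}$. The first is proved for normal $z_i$ and an unpenalized $H$ (Theorem 2). The second is proved for a consistent start and a root-$n$ accurate $\hat H$ (Theorem 3). For normal errors both equal the error standard deviation, so the fit need only beat interpolation by a fixed margin. Theorem 5 applies Theorem 1 to GCV and $C_L$, for sub-Gaussian errors and under conditions on traces and biases. We know of no earlier necessary and sufficient conditions of this kind.

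Several ingredients are borrowed. The quantity $\mathcal I_\uparrow$ is the antitonic information that Feng, Kao, Xu and Samworth (2024) introduced for convex $M$-estimation. The independence of $Z$ and $\mathbf y-X\beta$ underlies the tests of Rosenbaum (2002) and is related to the argument of Shah and Peters (2020). Rounding is Le Cam's device [see Bickel (1982)]. Bounding the mean Laplacian of a convex potential by integration by parts follows Stein (1981) and Abernethy, Lee, Sinha and Tewari (2014). Our maximal inequality, Lemma 2(b), adapts Garsia's (1965) proof of the maximal ergodic theorem.

Section 2 states the results and derives Theorems 1–3 from three propositions. The remaining proofs are in Sections 3–7.

## 2. Data-driven methods and main results.

Write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$, and $\|\cdot\|$ for the Euclidean or Frobenius norm of an array with $n$ rows. Put $\|\cdot\|_n=n^{-1/2}\|\cdot\|$ and $\mathbf g_0=\mathbf g+H\beta$. The following conditions are assumed throughout, with laws that do not depend on $n$.

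(A1) The $z_i$ are i.i.d. with mean zero and positive definite covariance $\Sigma$, and $E|z_1|^m<\infty$ for some $m>4$.

(A2) The $e_i$ are i.i.d. with distribution function $F$, mean zero and variance $\sigma^2\in(0,\infty)$. They are independent of $Z$.

(A3) $\mathbf g$ and $H$ are nonrandom, and $\|\mathbf g\|_n+\|H\|_n=O(1)$.

We call $\hat\beta$ *efficient* if

$$\sqrt n(\hat\beta-\beta)=\Sigma^{-1}n^{-1/2}Z^T\mathbf e+o_p(1).$$

Its limit law is then $N(0,\sigma^2\Sigma^{-1})$, as in Chen and Shiau (1994). This is the information bound when the errors are normal.

Let $\Psi$ be the set of infinitely differentiable functions on $\mathbb R$ whose derivative has compact support. Let $\Psi_\uparrow$ be its nondecreasing members. Define $\mathcal I$ as the least constant $c$ such that

$$\{E\psi'(e_1)\}^2\le c\,E\psi(e_1)^2\quad\text{for all }\psi\in\Psi, \tag{5}$$

with $\mathcal I=\infty$ if there is none. Define $\mathcal I_\uparrow$ in the same way with $\Psi_\uparrow$. By Theorem 4.2 of Huber and Ronchetti (2009), $\mathcal I$ is finite if and only if $F$ has an absolutely continuous density $p$ with $\int p'^2/p<\infty$, and $\mathcal I$ then equals this integral. We have $\sigma^{-2}\le\mathcal I_\uparrow\le\mathcal I$, with equality throughout for normal errors.

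Integration by parts shows that $\mathcal I_\uparrow<\infty$ if $p\le C\{F(1-F)\}^\alpha$ for some $\alpha>1/2$. This covers every density lying between two positive multiples of a normal density, however discontinuous. By Lemma 1 below, $\mathcal I_\uparrow=\infty$ for discrete, uniform and centered exponential errors.

For (2), let $\mathbf r=\mathbf y-X\hat\beta-\hat{\mathbf g}$. We require only that $(\hat\beta,\hat{\mathbf g})$ be measurable, attain the infimum up to $O_p(1)$, and satisfy $X^T\mathbf r=0$. An exact minimizer satisfies this equation automatically.

**THEOREM 1.** *Suppose that $\mathcal I_\uparrow<\infty$. For any penalties such that $\|\hat{\mathbf g}-\mathbf g\|_n=o_p(1)$,*

$$\{\Sigma+o_p(1)\}\sqrt n(\hat\beta-\beta)=n^{-1/2}(Z^T\mathbf e+H^T\mathbf r)+o_p(1). \tag{6}$$

*Hence $\hat\beta$ is efficient if and only if $H^T\mathbf r=o_p(\sqrt n)$.*

*In particular, let $J$ be invariant under translation by a nonrandom subspace with orthogonal projector $\Pi$, and put $a_n=\|H-\Pi H\|_n$. An exact minimizer is efficient if $a_n\to0$ and $a_n\|\hat{\mathbf g}-\mathbf g\|_n=o_p(n^{-1/2})$.*

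The term $H^T\mathbf r$ is Rice's smoothing bias, and (6) shows that it is the only obstacle. If $a_n=O(n^{-1/2})$, the fit may converge arbitrarily slowly. This holds in a randomized experiment with an unpenalized intercept. It also holds if $h$ is Hölder of order greater than $k/2$ on $[0,1]^k$ and a suitable spline space of dimension $o(n)$ is left unpenalized.

The next result drops consistency.

**THEOREM 2.** *Suppose that the $z_i$ are normal and that $J(\mathbf f+Hb)=J(\mathbf f)$ for all $\mathbf f$ and $b$. Suppose also that, for a constant $\rho<\mathcal I_\uparrow^{-1/2}$,*

$$P(\|\hat{\mathbf g}+H\hat\beta-\mathbf g_0\|_n\le\rho)\to1.$$

*Then $\hat\beta-\beta=O_p(n^{-1/2})$.*

For (4), define

$$\hat a=\|\hat H-H\|_n,\qquad \hat\rho=\max_{k<K}\|\mathcal A(\mathbf y-X[b_k])+H[b_k]-\mathbf g_0\|_n .$$

Since $E(\mathbf y-Xb)=\mathbf g_0-Hb$, the quantity $\hat\rho$ is the largest in-sample error that the algorithm makes in estimating the mean of its input.

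**THEOREM 3.** *Suppose that $\mathcal I<\infty$, that $z_1$ has moments of all orders, and that $\hat a=o_p(1)$. Assume one of the following:*

(a) *$b_0-\beta=o_p(1)$, and $P(\hat\rho\le\rho)\to1$ for a constant $\rho<\mathcal I^{-1/2}$;*

(b) *$b_0=O_p(1)$ and $\hat\rho=o_p(1)$.*

*Then, for every algorithm,*

$$b_K-\beta=\Sigma^{-1}n^{-1}Z^T\mathbf e+O_p(1)\,\hat\rho\,(\hat a+n^{-1/2})+o_p(n^{-1/2}).$$

*Thus $b_K$ is root-$n$ consistent if $\hat\rho\hat a=O_p(n^{-1/2})$. Under* (b) *it is efficient if $\hat\rho\hat a=o_p(n^{-1/2})$.*

The last condition is the product condition familiar from sample splitting. Here all fits use the whole sample.

The next theorem shows that the information conditions and both constants are sharp. We set $\infty^{-1/2}=0$.

**THEOREM 4.** *Let $\mathbf g=0$ and $H=0$.*

(a) *If $\rho>\mathcal I_\uparrow^{-1/2}$, there are penalties and an $\eta>0$ such that the exact minimizers satisfy $\|\hat{\mathbf g}\|_n\le\rho$ and $P(|\hat\beta-\beta|>\eta)\to1$. If $\mathcal I_\uparrow=\infty$ and $\alpha_n\to0$, there are penalties with $\|\hat{\mathbf g}\|_n\to0$ and $P(|\hat\beta-\beta|>\alpha_n)\to1$.*

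(b) *If $\rho>\mathcal I^{-1/2}$, there are an algorithm and a consistent start such that, with $\hat H=0$, we have $P(\hat\rho\le\rho)\to1$ and $n^{1/3}(b_K-\beta)\to(1,\dots,1)^T$ in probability. If $\mathcal I=\infty$, this can be arranged with $\hat\rho=o_p(1)$.*

We now turn to (3). Let $S_1,\dots,S_N$ be nonrandom symmetric matrices with eigenvalues in $[0,1]$. They need not commute. Put $W_j=(I-S_j)^2$ and

$$A_j=S_j+(I-S_j)X(X^TW_jX)^{-1}X^TW_j,\qquad \mathrm{RSS}_j=\|(I-A_j)\mathbf y\|^2 .$$

GCV minimizes $\mathrm{RSS}_j/(1-n^{-1}\operatorname{tr}A_j)^2$, and $C_L$ minimizes $\mathrm{RSS}_j+2\sigma^2\operatorname{tr}A_j$. Let $\hat\jmath$ be either choice, and put

$$D_n=1+\log N+\max_j\operatorname{tr}S_j+\min_j\|(I-S_j)\mathbf g\|^2,\qquad a_n=\max_j\|(I-S_j)H\|_n .$$

**THEOREM 5.** *Suppose that $F$ is sub-Gaussian, $\mathcal I_\uparrow<\infty$, $D_n=o(n)$ and $a_n^2D_n\to0$. Then $\hat\beta_{\hat\jmath}$ is efficient, and $\mathrm{RSS}_{\hat\jmath}(X^TW_{\hat\jmath}X)^{-1}\to\sigma^2\Sigma^{-1}$ in probability.*

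For example, let $h$ be constant, and let the $S_j$ project onto an intercept and at most $k$ of $Q$ control variables. Suppose that some such subset approximates $\mathbf g$ with mean squared error $o(1)$. Under the stated conditions on $F$, the ordinary interval after best subset selection is then valid if $k\log(eQ/k)=o(n)$. Belloni, Chernozhukov and Hansen (2014) need essentially $k\log Q=o(\sqrt n)$, although they allow confounding and heteroscedasticity.

The condition on $\mathcal I_\uparrow$ cannot simply be removed from Theorem 5. Let $d=1$, $\mathbf g=H=0$, and let the $e_i$ and $z_i$ be random signs. Let the $S_j$ be all coordinate projections of rank $k=\lceil n^{2/3}\rceil$. Then $\hat\beta_j-\beta$ is the mean of $z_ie_i$ over the remaining coordinates, and $\mathrm{RSS}_j=(n-k)\{1-(\hat\beta_j-\beta)^2\}$. Both criteria therefore maximize $|\hat\beta_j-\beta|$, which reaches $k/n$ with probability tending to one.

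REMARK. Independence of $\mathbf e$ and $Z$ is used throughout; a zero conditional mean does not suffice for our proofs. Theorems 1 and 2 concern near-global minimizers. The error of the fit is a hypothesis in Theorems 1–3, and is derived from primitive conditions only in Theorem 5. We do not treat equality in the thresholds, or nonnormal $z_i$ in Theorem 2.

Theorems 1–3 rest on the following propositions, which are proved in Sections 4 and 5.

**PROPOSITION 1.** *Let $\mathcal I_\uparrow<\infty$, and let $\mathbf z$ be a column of $Z$. There is a constant $C$ such that, for all $n$, all $\rho,M>0$ and every convex $\Phi$ on $\mathbb R^n$ with Lipschitz constant $\rho\sqrt n$,*

$$P\{\Phi(\mathbf e+s\mathbf z)-\Phi(\mathbf e)>M\rho(1+ns^2)\text{ for some }s\in\mathbb R\}\le C/M .$$

**PROPOSITION 2.** *Let $z_1\sim N(0,I)$ and $2\lambda>\rho\,\mathcal I_\uparrow^{1/2}$. For any nonrandom convex functions $\Phi_n$ with Lipschitz constants $\rho\sqrt n$,*

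$$\sup_{\delta\in\mathbb R^d}\{\Phi_n(\mathbf e-Z\delta)-\Phi_n(\mathbf e)-\lambda n|\delta|^2\}=O_p(1).$$

**PROPOSITION 3.** *Let $\mathcal I<\infty$ and $\Sigma=I$, and let $z_1$ have all moments. Let $\Gamma_n$ be a nonrandom translate of $n^{-1/2}$ times a fixed lattice in $\mathbb R^d$. For each $\delta\in\Gamma_n$, let $\mathbf v_\delta\in\mathbb R^n$ be a Borel function of $\mathbf e-Z\delta$. For every $\varepsilon>0$ there are constants $C,\eta>0$ and variables $M_n=O_p(1)$ such that, for all $\delta\in\Gamma_n$,*

$$|Z^T\mathbf v_\delta|\le\|\mathbf v_\delta\|\,(C\sqrt n\,|\delta|+M_n).$$

*For $|\delta|\le\eta$, the constant $C$ can be replaced by $\mathcal I^{1/2}+\varepsilon$.*

To connect (2) with these statements, put

$$c(\mathbf v)=\tfrac12\{\|\mathbf v\|^2+J(\mathbf g+\mathbf v)\},\qquad \Phi(\mathbf w)=\sup_{\|\mathbf v\|_n\le\rho}\{\mathbf w^T\mathbf v-c(\mathbf v)\}. \tag{7}$$

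If $c$ is finite somewhere on the ball, then $\Phi$ is convex with Lipschitz constant $\rho\sqrt n$, whatever $J$ is. Taking $b=\beta$ in (2) gives

$$\|\mathbf r\|^2+J(\hat{\mathbf g})\le\|\mathbf e\|^2-2\Phi(\mathbf e)+O_p(1). \tag{8}$$

Write $\hat\delta=\hat\beta-\beta$.

PROOF OF THEOREM 1. Put $\hat{\mathbf v}=\hat{\mathbf g}-\mathbf g$. Choose positive $\rho=\rho_n\to0$ such that $\|\hat{\mathbf v}\|_n\le\rho$ with probability tending to one, and work on this event. Since $\mathbf e-\hat{\mathbf v}=\mathbf r+X\hat\delta$ and $X^T\mathbf r=0$, we have $\|\mathbf e-\hat{\mathbf v}\|^2=\|\mathbf r\|^2+\|X\hat\delta\|^2$. By (8),

$$L:=\Phi(\mathbf e)-\mathbf e^T\hat{\mathbf v}+c(\hat{\mathbf v})\le\tfrac12\|X\hat\delta\|^2+O_p(1)=O_p(1)(1+n|\hat\delta|^2).$$

Let $\mathbf z$ be a column of $Z$. By (7) and Proposition 1, there is $M_n=O_p(1)$ such that, for all $s$,

$$s\,\mathbf z^T\hat{\mathbf v}\le\Phi(\mathbf e+s\mathbf z)-\Phi(\mathbf e)+L\le M_n\rho(1+ns^2)+L .$$

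Optimizing over $s$ gives $|\mathbf z^T\hat{\mathbf v}|\le2\{nM_n\rho(M_n\rho+L)\}^{1/2}$. Hence

$$n^{-1/2}|Z^T\hat{\mathbf v}|=O_p(\rho^{1/2})(1+\sqrt n|\hat\delta|).$$

The equation $X^T\mathbf r=0$ can be written as $Z^TX\hat\delta=Z^T\mathbf e+H^T\mathbf r-Z^T\hat{\mathbf v}$. Since $n^{-1}Z^TX\to\Sigma$ in probability, (6) follows.

In the last assertion, exact minimization gives $\Pi\mathbf r=0$. Therefore

$$H^T\mathbf r=(H-\Pi H)^T(\mathbf e-\hat{\mathbf v}-X\hat\delta)=o_p(\sqrt n)+o_p(n)|\hat\delta|,$$

and (6) gives efficiency. □

PROOF OF THEOREM 2. After a linear change of coordinates, $\Sigma=I$. Put $\tilde{\mathbf v}=\hat{\mathbf g}+H\hat\beta-\mathbf g_0$. Then $\mathbf r=\mathbf e-Z\hat\delta-\tilde{\mathbf v}$ and $J(\hat{\mathbf g})=J(\mathbf g+\tilde{\mathbf v})$. When $\|\tilde{\mathbf v}\|_n\le\rho$, the left side of (8) is at least $\|\mathbf e-Z\hat\delta\|^2-2\Phi(\mathbf e-Z\hat\delta)$.

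Choose $\lambda$ with $\rho\,\mathcal I_\uparrow^{1/2}<2\lambda<1$. Proposition 2 gives

$$\|Z\hat\delta\|^2-2\mathbf e^TZ\hat\delta\le2\lambda n|\hat\delta|^2+O_p(1).$$

Thus $\{1-2\lambda+o_p(1)\}n|\hat\delta|^2\le O_p(1)(1+\sqrt n|\hat\delta|)$, which proves the theorem. □

PROOF OF THEOREM 3. Change coordinates so that $\Sigma=I$. The possible values of $\delta=[b]-\beta$ then form a set $\Gamma_n$ as in Proposition 3. We have $n^{-1}\hat Z^TX=I+o_p(1)$ and $n^{-1}\hat Z^TH=o_p(1)$. Since $\hat H$ is independent of $\mathbf e$, also $(\hat H-H)^T\mathbf e=o_p(\sqrt n)$. Hence

$$\beta^\circ=\beta+(\hat Z^TX)^{-1}\hat Z^T\mathbf e$$

is efficient. The vector

$$\mathbf v_\delta=\mathcal A(\mathbf g-H\delta+\mathbf e-Z\delta)+H\delta-\mathbf g$$

is a function of $\mathbf e-Z\delta$, and

$$T(b)-\beta^\circ=(\hat Z^TX)^{-1}\hat Z^T(H\delta-\mathbf v_\delta).$$

At each iterate $b=b_k$, $k<K$, we have $\|\mathbf v_\delta\|_n\le\hat\rho$ and $|\delta|\le|b_k-\beta^\circ|+O_p(n^{-1/2})$. Also $|(\hat H-H)^T\mathbf v_\delta|\le n\hat a\hat\rho$. Proposition 3 therefore gives

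$$|b_{k+1}-\beta^\circ|\le\{C\hat\rho+o_p(1)\}|b_k-\beta^\circ|+\omega_n,$$

where

$$\omega_n=O_p(1)\hat\rho(\hat a+n^{-1/2})+o_p(n^{-1/2}).$$

None of the remainder terms depends on $k$.

Under (b), the factor in braces is at most $1/2$ with probability tending to one. Under (a), choose $\varepsilon$ with $\rho(\mathcal I^{1/2}+\varepsilon)<\theta<1$. With probability tending to one, the factor can be replaced by $\theta$ as long as $|[b_k]-\beta|\le\eta$. Since $b_0-\beta^\circ$ and $\omega_n$ are $o_p(1)$, induction shows that all iterates satisfy this bound.

In either case $|b_K-\beta^\circ|\le\theta^K|b_0-\beta^\circ|+\omega_n/(1-\theta)$ for a constant $\theta<1$. Finally, $\theta^K=o(n^{-1/2})$. □

## 3. Technical lemmas.

The four lemmas of this section are proved in Section 7. The first supplies a substitute for the score function. It is a version, for general $F$, of the construction of Feng, Kao, Xu and Samworth (2024).

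**LEMMA 1.** *If $\mathcal I_\uparrow<\infty$, then $F$ has a density $p$, and there is a function $\ell$ with $E\ell(e_1)=0$ and $E\ell(e_1)^2\le\mathcal I_\uparrow$ such that $q(x)=\int_x^\infty\ell p$ satisfies*

$$p\le q\ \text{ a.e.},\qquad q^2\le\mathcal I_\uparrow\min(F,1-F).$$

*Consequently $E\psi'(e_1)\le E\ell(e_1)\psi(e_1)$ for every bounded nondecreasing $C^1$ function $\psi$.*

Let $D=\operatorname{diag}(\tau_1,\dots,\tau_n)$ be nonrandom, let $\zeta\sim N(0,I_n)$, and define the semigroup

$$P_t\Phi(\mathbf w)=E\Phi(\mathbf w+\sqrt t\,D\zeta).$$

It preserves convexity and Lipschitz constants, and $P_t\Phi\ge\Phi$ for convex $\Phi$.

**LEMMA 2.** *Let $\Phi$ be convex with Lipschitz constant $R$, and put $B=\frac12R(\mathcal I_\uparrow\sum_i\tau_i^4)^{1/2}$, assumed finite. Then*

(a) *$E(P_t\Phi-\Phi)(\mathbf e)\le Bt$ for all $t>0$;*

(b) *$P\{\sup_{t>0}t^{-1}(P_t\Phi-\Phi)(\mathbf e)>\lambda\}\le B/\lambda$ for all $\lambda>0$.*

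Part (b) controls all scales at once and has no logarithmic factor. This is why Theorem 1 needs no rate. The next lemma sharpens it near the critical constant.

**LEMMA 3.** *Let $D=I$ and $2\lambda>\rho\,\mathcal I_\uparrow^{1/2}$. For nonrandom convex $\Phi_n$ with Lipschitz constants $\rho\sqrt n$,*

$$\sup_{t\ge0}\{(P_t\Phi_n-\Phi_n)(\mathbf e)-\lambda nt\}=O_p(1).$$

**LEMMA 4.** *Let $\mathcal I<\infty$ and $\Sigma=I$, and let $z_1$ have all moments. Put $w=e_1-z_1^T\delta$.*

(a) *For every Borel $\varphi$ of polynomial growth, $E|E\{\varphi(z_1)\mid w\}-E\varphi(z_1)|^2\le C_\varphi|\delta|^2$.*

(b) *As $\delta\to0$, $E|E(z_1\mid w)|^2\le\{\mathcal I+o(1)\}|\delta|^2$.*

## 4. Proof for the penalized least squares estimate.

PROOF OF PROPOSITION 1. By homogeneity take $\rho=1$. By mollification we may take $\Phi$ smooth. Additive and multiplicative constants in $M$ can be absorbed into $C$.

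Put $s_k=2^k/\sqrt n$ and $\phi_{\mathbf z}(s)=\Phi(\mathbf e+s\mathbf z)-\Phi(\mathbf e)$. This function is convex and vanishes at zero. If $\phi_{\mathbf z}(\pm s_k)\le M4^k$ for all $k\ge0$, then $\phi_{\mathbf z}(s)\le4M(1+ns^2)$ for all $s$. Negative $s$ are handled by replacing $\mathbf z$ with $-\mathbf z$. So it suffices to bound the probability that $\phi_{\mathbf z}(s_k)>M4^k$ for some $k\ge0$.

*Symmetrization.* Let $\mathbf z'$ be an independent copy of $\mathbf z$, and let $\tau_0^2$ be the variance of its entries. By convexity,

$$\phi_{\mathbf z-\mathbf z'}(s_k)\ge\phi_{\mathbf z}(s_k)-s_k\,\mathbf z'^T\nabla\Phi(\mathbf e+s_k\mathbf z).$$

Given $(\mathbf e,\mathbf z)$, the last term is at most $2\tau_02^k$ in absolute value with probability at least $3/4$. Apply this at the first $k$ with $\phi_{\mathbf z}(s_k)>(M+2\tau_0)4^k$. We see that it suffices to treat $\mathbf z-\mathbf z'$.

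Write $\mathbf z-\mathbf z'=D\varepsilon$. Here $\varepsilon$ is a vector of independent random signs, and $D$ is an independent diagonal matrix with i.i.d. entries $\tau_i\ge0$. Let $D_k$ retain the entries $\tau_i\le2^{k/2}$, and put $\bar D_k=D-D_k$. By convexity $\phi_{D\varepsilon}(s_k)\le(U_k+V_k)/2$, where

$$U_k=\Phi(\mathbf e+2s_kD_k\varepsilon)-\Phi(\mathbf e),\qquad V_k=\Phi(\mathbf e+2s_k\bar D_k\varepsilon)-\Phi(\mathbf e).$$

*The bounded part.* Realize $\varepsilon_i$ as the sign of $\zeta_i$, so that $E(\zeta_i\mid\varepsilon_i)=(2/\pi)^{1/2}\varepsilon_i$. Jensen's inequality gives

$$E(U_k\mid\mathbf e,D)\le(P_{2\pi s_k^2}\Phi-\Phi)(\mathbf e).$$

Apply Lemma 2(b) conditionally on $D$, with $\lambda=nM/(4\pi)$. Outside an event of probability at most $2\pi(\mathcal I_\uparrow E\tau_1^4)^{1/2}/M$, we obtain $E(U_k\mid\mathbf e,D)\le M4^k/2$ for all $k$.

Let $U_k^{(i)}$ be $U_k$ with $\varepsilon_i$ resampled. The Efron–Stein inequality [Boucheron, Lugosi and Massart (2013), Theorem 3.1] and convexity in $\varepsilon$ give

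$$\operatorname{Var}(U_k\mid\mathbf e,D)\le\sum_iE\{(U_k-U_k^{(i)})_+^2\mid\mathbf e,D\}\le2(2s_k)^2\,2^k\,n=8^{k+1}.$$

By Chebyshev's inequality,

$$P(U_k>M4^k\text{ for some }k)\le C/M+32M^{-2}\sum_k2^{-k}.$$

*The unbounded part.* The same comparison, with $\bar D_k$ in place of $D$, and Lemma 2(a) give

$$EV_k\le\pi4^k\{\mathcal I_\uparrow E\tau_1^4\,1(\tau_1>2^{k/2})\}^{1/2}\le C\,4^k2^{-k(m-4)/4}.$$

Also $V_k\ge2s_k(\bar D_k\varepsilon)^T\nabla\Phi(\mathbf e)$, and the right side has second moment at most $4^{k+1}E\tau_1^2$. So the negative part of $V_k$ has mean at most $C2^k$. Markov's inequality gives

$$P(V_k>M4^k)\le CM^{-1}\{2^{-k(m-4)/4}+2^{-k}\}.$$

This is summable in $k$, because $m>4$. □

PROOF OF PROPOSITION 2. Choose $\lambda_0<\lambda$ with $2\lambda_0>\rho\,\mathcal I_\uparrow^{1/2}$. Since $Z\delta\sim N(0,|\delta|^2I)$, Lemma 3 gives

$$E\{\Phi_n(\mathbf e-Z\delta)\mid\mathbf e\}\le\Phi_n(\mathbf e)+\lambda_0n|\delta|^2+O_p(1)$$

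uniformly in $\delta$. Put $u=1+\sqrt n|\delta|$. By Gaussian concentration [Boucheron, Lugosi and Massart (2013), Theorem 5.6], $\Phi_n(\mathbf e-Z\delta)$ exceeds this conditional mean by $M\rho u^{3/2}$ with probability at most $\exp(-M^2u/2)$. Summing over $\delta\in n^{-1/2}\mathbb Z^d$, we find that uniformly on this lattice

$$\Phi_n(\mathbf e-Z\delta)-\Phi_n(\mathbf e)\le\lambda_0n|\delta|^2+O_p(1)u^{3/2}.$$

The left side is convex in $\delta$, so on each lattice cell it is largest at a vertex. Passing to a vertex increases $\sqrt n|\delta|$ by at most $\sqrt d$. Since $\lambda_0<\lambda$, the result follows. □

## 5. Proof for the partial regression estimates.

PROOF OF PROPOSITION 3. By scaling assume $\|\mathbf v_\delta\|\le1$. Fix $\delta$, and write $\mathbf v=\mathbf v_\delta$, $\mathbf w=\mathbf e-Z\delta$ and $u=1+\sqrt n|\delta|$. Put

$$\mu_i=E(z_i\mid w_i),\qquad\gamma_k(w_i)=E(|z_i|^k\mid w_i).$$

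Given $\mathbf w$, the vector $\mathbf v$ is fixed, and the $z_i$ are independent with means $\mu_i$. We have

$$|Z^T\mathbf v|\le\Big(\sum_i|\mu_i|^2\Big)^{1/2}+\Big|\sum_iv_i(z_i-\mu_i)\Big|. \tag{9}$$

Let $k\ge2$ be an integer. The conditional Marcinkiewicz–Zygmund inequality and $\sum v_i^2\le1$ bound the $2k$th moment of the last term by

$$C\,E\max_i\gamma_{2k}(w_i)\le C\big[E\gamma_{2k}+(n\operatorname{Var}\gamma_{2k})^{1/2}\big]\le Cu .$$

The last step uses Lemma 4(a).

Next, $|\mu_i|^k\le\gamma_k$. Where $\gamma_k\le2E\gamma_k$, we have $|\mu_i|^{2k}\le C|\mu_i|^2$. Elsewhere $|\mu_i|^{2k}\le4(\gamma_k-E\gamma_k)^2$. By Lemma 4(a), $nE|\mu_1|^{2k}\le C_ku^2$ for every $k\geq 2$. Rosenthal's inequality now gives

$$E\Big|\sum_i|\mu_i|^2-nE|\mu_1|^2\Big|^k\le C\{(nE|\mu_1|^4)^{k/2}+nE|\mu_1|^{2k}\}\le Cu^k .$$

Combining these bounds in (9),

$$E\big\{|Z^T\mathbf v_\delta|-(nE|\mu_1|^2)^{1/2}\big\}_+^{2k}\le Cu^k .$$

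Divide by $u^{3k/2}$, take $k=2d+2$, and sum over $\Gamma_n$. The sum of $u^{-d-1}$ is bounded uniformly in $n$. Hence, simultaneously for all $\delta\in\Gamma_n$,

$$|Z^T\mathbf v_\delta|\le(nE|\mu_1|^2)^{1/2}+O_p(1)u^{3/4}.$$

The last term is at most $\varepsilon u/2+O_p(1)$. The two assertions follow from Lemma 4(a) and (b). □

PROOF OF THEOREM 5. We use Theorem 2.1 of Hsu, Kakade and Zhang (2012) in the following form. If $\xi$ has independent centered sub-Gaussian entries with parameter $\tau$, and $0\preceq S\preceq I$, then

$$P\{\xi^TS\xi>\tau^2(2\operatorname{tr}S+3x)\}\le e^{-x}. \tag{10}$$

A union bound gives $\max_j\mathbf e^TS_j\mathbf e=O_p(D_n)$.

Split each entry of $Z$ into a bounded centered part and a remainder of arbitrarily small variance. Applying (10) to the first part gives $\max_j\|S_jZ\|_n=o_p(1)$. Since $a_n\to0$,

$$\max_j\|(I-S_j)X-Z\|_n=o_p(1). \tag{11}$$

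In particular $n^{-1}X^TW_jX\to\Sigma$ in probability, uniformly in $j$.

Put $\nu_j=\operatorname{tr}S_j$. Since $0\preceq(I-S_j)^3\preceq W_j$, we have $0\le\operatorname{tr}A_j-\nu_j\le d$. Also

$$\mathrm{RSS}_j=\min_b\|(I-S_j)(\mathbf y-Xb)\|^2\le\|\mathbf g+\mathbf e\|^2=O_p(n). \tag{12}$$

*The error of the selected fit.* Drop the subscript $\hat\jmath$, and put $\Delta=A\mathbf y-X\beta-\mathbf g$, so that $\mathrm{RSS}=\|\mathbf e-\Delta\|^2$. Let $j^*$ minimize $\|(I-S_j)\mathbf g\|$. Then

$$\mathrm{RSS}_{j^*}\le\|(I-S_{j^*})(\mathbf g+\mathbf e)\|^2\le\|\mathbf e\|^2+O_p(D_n).$$

Either criterion gives $\mathrm{RSS}\le\mathrm{RSS}_{j^*}+O_p(D_n)$. Therefore $\|\Delta\|^2\le2\mathbf e^T\Delta+O_p(D_n)$.

Now

$$\Delta=S\mathbf e+(I-S)(X\hat\delta-\mathbf g). \tag{13}$$

The second term lies in the column space of $(I-S)[X,\mathbf g]$. This is one of $N$ spaces of dimension at most $d+1$ that are independent of $\mathbf e$. By (10), the projections of $\mathbf e$ on all these spaces have squared length $O_p(D_n)$, uniformly. Hence $\mathbf e^T\Delta\le O_p(D_n)+O_p(D_n^{1/2})\|\Delta\|$, and

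$$\|\Delta\|^2=O_p(D_n). \tag{14}$$

It follows that $\mathrm{RSS}/n\to\sigma^2$, which with (11) proves the assertion on the variance estimate. Multiply (13) by $n^{-1}Z^T$. Using (11), (14) and $n^{-1}Z^T(I-S)\mathbf g=o_p(1)$, we obtain $\hat\delta=o_p(1)$.

*Reduction to Theorem 1.* For GCV put $\omega_j=(n-\max_l\nu_l)^2/(n-\nu_j)^2$ and $\kappa_j=0$. For $C_L$ put $\omega_j=1$ and $\kappa_j=2\sigma^2\nu_j$. In both cases $B_j=\omega_jW_j$ satisfies $0\preceq B_j\preceq I$, and $\min_j\omega_j\to1$. By (12), replacing $\operatorname{tr}A_j$ with $\nu_j$ changes either criterion by $O_p(1)$, uniformly in $j$. So $(\hat\jmath,\hat\beta)$ minimizes

$$(\mathbf y-Xb)^TB_j(\mathbf y-Xb)+\kappa_j$$

up to $O_p(1)$. Define

$$J(\mathbf f)=\inf\{\mathbf w_0^T(I-B_j)B_j\mathbf w_0+\kappa_j:\ j\le N,\ (I-B_j)\mathbf w_0=\mathbf f\}.$$

For $\mathbf f=(I-B_j)\mathbf w_0$ and any $\mathbf w$,

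$$\|\mathbf w-\mathbf f\|^2+\mathbf w_0^T(I-B_j)B_j\mathbf w_0=\mathbf w^TB_j\mathbf w+(\mathbf w-\mathbf w_0)^T(I-B_j)(\mathbf w-\mathbf w_0).$$

Thus $\hat\beta$ and $\hat{\mathbf f}=(I-B)(\mathbf y-X\hat\beta)$ minimize (2) up to $O_p(1)$. Their residual is

$$\mathbf r=B(\mathbf y-X\hat\beta)=\omega(I-S)(\mathbf e-\Delta),$$

and $X^T\mathbf r=0$ by (3). By (14), $\|\mathbf r-\mathbf e\|_n=o_p(1)$. Hence $\hat{\mathbf f}-\mathbf g=\mathbf e-\mathbf r-X\hat\delta$ satisfies $\|\hat{\mathbf f}-\mathbf g\|_n=o_p(1)$, and Theorem 1 applies.

Finally, the sub-Gaussian union bound and (14) give

$$|H^T\mathbf r|\le\max_j|H^T(I-S_j)\mathbf e|+\sqrt n\,a_n\|\Delta\|=O_p(\sqrt n\,a_nD_n^{1/2})=o_p(\sqrt n).$$

This proves efficiency. □

## 6. Proof of Theorem 4.

PROOF OF PART (a). By (5) and scaling, there is $\psi\in\Psi_\uparrow$ with $E\psi(e_1)^2<\rho^2$ and $E\psi'(e_1)>1$. Let $\Lambda(x)=\int_0^x\psi$, and let $\Lambda^*\ge0$ be its convex conjugate. Put

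$$J(\mathbf f)=\sum_i\{2\Lambda^*(f_i)-f_i^2\}\quad\text{if }\|\mathbf f\|_n\le\rho,$$

and $J=\infty$ otherwise. This penalty is lower semicontinuous. It is finite at the constant vector $\psi(x_0)$ for any $x_0$ with $|\psi(x_0)|\le\rho$. So minimizers exist.

Put $L(x)=x^2-2\Lambda(x)$. By the Fenchel–Young inequality,

$$\|\mathbf w-\mathbf f\|^2+J(\mathbf f)\ge\sum_iL(w_i).$$

Equality holds at $f_i=\psi(w_i)$, provided that this vector lies in the ball.

The function $M(\delta)=EL(e_1-z_1^T\delta)$ has gradient zero at the origin. Its Hessian there is $2\{1-E\psi'(e_1)\}\Sigma$, which is negative definite. So there is $\delta_*$ with $M(\delta_*)<M(0)$ and $E\psi(e_1-z_1^T\delta_*)^2<\rho^2$. Choose $\eta>0$ with $\inf_{|\delta|\le\eta}M(\delta)>M(\delta_*)$.

By the uniform law of large numbers, with probability tending to one, the criterion minimized over $\mathbf f$ is smaller at $\beta+\delta_*$ than anywhere within $\eta$ of $\beta$. This proves the first assertion.

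If $\mathcal I_\uparrow=\infty$, apply this construction with $\rho=1/j$ to obtain $\eta_j$. Then let $j=j(n)\to\infty$ so slowly that $\alpha_n\le\eta_{j(n)}$ eventually and the probabilities still tend to one. □

PROOF OF PART (b). Choose $\psi\in\Psi$ with $E\psi'(e_1)=1$ and $E\psi(e_1)^2<\rho^2$. Let $\mathcal A$ apply $\psi$ to each coordinate, and start from

$$b_0=(X^TX)^{-1}X^T\mathbf y+n^{-1/3}(1,\dots,1)^T.$$

Put $\delta=[b]-\beta$. Uniformly over $|\delta|\le2\sqrt d\,n^{-1/3}$, Taylor's formula gives

$$n^{-1}\sum_iz_i\psi(e_i-z_i^T\delta)=-\Sigma\delta+O_p(n^{-1/2}).$$

Hence $T(b)=b+O_p(n^{-1/2})$ uniformly in this range. Also $\|\mathcal A(\mathbf e-Z\delta)\|_n^2\to E\psi(e_1)^2$ in probability, uniformly in this range.

Since $Kn^{-1/2}=o(n^{-1/3})$, all iterates stay in the range with probability tending to one, and $b_K=b_0+o_p(n^{-1/3})$. If $\mathcal I=\infty$, take $\rho=1/j(n)$ with $j(n)\to\infty$ sufficiently slowly. □

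## 7. Proofs of Lemmas 1–4.

PROOF OF LEMMA 1. Expectations refer to $e_1$. The functional $Q(\psi)=E\psi^2-2E\psi'$ is at least $-\mathcal I_\uparrow$ on the convex cone $\Psi_\uparrow$. Let $\psi_j$ be a minimizing sequence. Since

$$Q(\psi_j)+Q(\psi_k)-2Q\{(\psi_j+\psi_k)/2\}=\tfrac12E(\psi_j-\psi_k)^2,$$

it converges in $L^2(F)$ to some $\ell$.

Comparison with $t\psi_j$, $t\ge0$, gives $E\ell^2=\lim E\psi_j'\le(\mathcal I_\uparrow E\ell^2)^{1/2}$. So $E\ell^2\le\mathcal I_\uparrow$. Comparison with $\psi_j+t\psi$, as $t\downarrow0$, gives $E\psi'\le E\ell\psi$ for all $\psi\in\Psi_\uparrow$. Taking $\psi=\pm1$ shows that $E\ell=0$.

Put $q(x)=\int_{(x,\infty)}\ell\,dF$. By Fubini's theorem $E\ell\psi=\int\psi'q\,dx$. Since $\psi'$ is an arbitrary nonnegative test function, $F$ has a density $p\le q$. The bound on $q^2$ follows from the Cauchy–Schwarz inequality and $E\ell=0$. Finally, for bounded nondecreasing $\psi\in C^1$, integration by parts gives $\int\psi'p\le\int\psi'q=\int\psi\ell p$. □

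PROOF OF LEMMA 2. (a) By uniform approximation we may assume that $\Phi$ is smooth with bounded derivatives. Then

$$P_t\Phi-\Phi=\frac12\int_0^t\sum_i\tau_i^2\,\partial_i^2P_v\Phi\,dv .$$

The function $\partial_iP_v\Phi$ is bounded and nondecreasing in the $i$th coordinate. Applying Lemma 1 in that coordinate,

$$\sum_i\tau_i^2E\,\partial_i^2P_v\Phi(\mathbf e)\le E\sum_i\tau_i^2\ell(e_i)\,\partial_iP_v\Phi(\mathbf e)\le R\Big(\mathcal I_\uparrow\sum_i\tau_i^4\Big)^{1/2}.$$

Integration over $v$ proves (a).

(b) Define

$$\Phi^*=\sup_{t\ge0}(P_t\Phi-\lambda t). \tag{15}$$

It is finite, since $P_t\Phi-\Phi=O(\sqrt t)$. It is convex with Lipschitz constant $R$. Let $\mathcal E_s$ be the set where the supremum in (15) is unchanged by the restriction $t\ge s$. On $\mathcal E_s$,

$$P_s\Phi^*\ge\sup_{t\ge0}(P_{t+s}\Phi-\lambda t)=\Phi^*+\lambda s. \tag{16}$$

Everywhere, $P_s\Phi^*\ge\Phi^*$. Part (a), applied to $\Phi^*$, gives $\lambda sP(\mathbf e\in\mathcal E_s)\le Bs$. As $s\downarrow0$, the sets $\mathcal E_s$ increase to a set containing $\{\Phi^*>\Phi\}$. This proves (b). □

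PROOF OF LEMMA 3. Write $\Phi=\Phi_n$, and assume $\rho>0$. Define $\Phi^*$ by (15) with $\lambda n$ in place of $\lambda$, and put $G=\Phi^*-\Phi$. We must show that $G(\mathbf e)=O_p(1)$.

Since $P_t\Phi-\Phi\le\rho n\sqrt t$, the set $\{G>1\}$ lies in $\mathcal E_s$ for $s=(\rho n)^{-2}$. Put

$$\Theta=s^{-1}\int_0^sP_v\Phi^*\,dv .$$

This function is convex with Lipschitz constant $\rho\sqrt n$. It is $C^2$ with bounded second derivatives, because those of $P_v\Phi^*$ are $O(v^{-1/2})$. Also $P_s\Phi^*-\Phi^*=\frac s2\sum_i\partial_i^2\Theta$. By (16), $\sum_i\partial_i^2\Theta\ge2\lambda n$ on $\{G>1\}$. With $\chi=\min\{1,(G-1)_+/M\}$, it follows that

$$2\lambda nE\chi(\mathbf e)\le\sum_iE(\chi\,\partial_i^2\Theta)(\mathbf e). \tag{17}$$

Fix $\kappa>0$. Split the function $q$ of Lemma 1 into $q_1=(q-\kappa)_+$ and $q_2=\min(q,\kappa)$. Then $q_j'=-\ell_jp$ a.e., where $\ell_1=\ell\,1(q>\kappa)$ and $\ell_2=\ell-\ell_1$. Since $q\ge p$ a.e., $E\ell_2(e_1)^2\to0$ as $\kappa\to0$.

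Hold all coordinates but the $i$th fixed, and put $\psi=\partial_i\Theta$. Since $\psi'\ge0$ and $0\le\chi\le1$,

$$\int\chi\psi'p\le\int\chi\psi'q_1+\int\psi'q_2=\int\chi\psi\ell_1p-\int\chi'\psi q_1+\int\psi\ell_2p . \tag{18}$$

We take expectations over the other coordinates and sum over $i$.

The first term on the right contributes at most

$$\rho\sqrt n\,E\Big[\chi\Big\{\sum_i\ell(e_i)^2\Big\}^{1/2}\Big]\le\rho n\{\mathcal I_\uparrow^{1/2}E\chi+o(1)\},$$

by the law of large numbers in $L^1$. The third term contributes at most $\rho n(E\ell_2^2)^{1/2}$.

For the second term, Lemma 1 shows that $q_1$ is bounded and is supported in a compact interval on which $\min(F,1-F)\ge\kappa^2/\mathcal I_\uparrow$. On that interval, every monotone function $f$ satisfies

$$f^2\le\mathcal I_\uparrow\kappa^{-2}\int f^2p .$$

We have $|\chi'|\le(|\partial_i\Phi|+|\partial_i\Phi^*|)/M$ a.e. The three functions $\partial_i\Theta$, $\partial_i\Phi$ and $\partial_i\Phi^*$ are monotone in the $i$th coordinate. So the second term contributes at most

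$$C_\kappa M^{-1}E\big(\|\nabla\Theta\|^2+\|\nabla\Phi\|^2+\|\nabla\Phi^*\|^2\big)(\mathbf e)\le3C_\kappa\rho^2n/M .$$

Substitution in (17) gives

$$(2\lambda-\rho\,\mathcal I_\uparrow^{1/2})\,P\{G(\mathbf e)\ge M+1\}\le\rho(E\ell_2^2)^{1/2}+3C_\kappa\rho^2/M+o(1).$$

Let $n\to\infty$, then $M\to\infty$, and then $\kappa\to0$. □

PROOF OF LEMMA 4. The function $\xi=\sqrt p$ is bounded and absolutely continuous, with $\|\xi'\|_2^2=\mathcal I/4$. Write $z=z_1$ and $\xi_z=\xi(\cdot+z^T\delta)$. Then

$$\|\xi_z-\xi\|_2\le\tfrac12\mathcal I^{1/2}|z^T\delta|. \tag{19}$$

With expectations over $z$, put $\bar\xi=E\xi_z$, $V=E(\xi_z-\bar\xi)^2$ and $p_\delta=E\xi_z^2=\bar\xi^2+V$. The density of $w$ is $p_\delta$. By (19), $\int V\le\mathcal I|\delta|^2/4$.

Let $\varphi=\varphi(z)$ be centered, and let $\theta^2$ be the largest eigenvalue of its covariance matrix. Its conditional mean given $w$ is $\mu_\varphi=E(\varphi\,\xi_z^2)/p_\delta$. Moreover

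$$E(\varphi\,\xi_z^2)=2\bar\xi\,E\{\varphi(\xi_z-\bar\xi)\}+E\{\varphi(\xi_z-\bar\xi)^2\}.$$

The Cauchy–Schwarz inequality gives, where $p_\delta>0$,

$$|\mu_\varphi|\,p_\delta^{1/2}\le2\theta V^{1/2}+\big[E\{|\varphi|^2(\xi_z-\bar\xi)^2\}\big]^{1/2}(V/p_\delta)^{1/2}. \tag{20}$$

The first term has $L^2(\mathbb R)$ norm at most $\theta\,\mathcal I^{1/2}|\delta|$. By (19) and $V\le p_\delta$, the second has norm at most $C_\varphi|\delta|$. This proves (a).

For (b), take $\varphi(z)=z$, so that $\theta=1$. Translation of $\xi$ is differentiable in $L^2$. By dominated convergence,

$$\xi_z-\bar\xi=z^T\delta\,\xi'+r_z,\qquad E(|z|^2\|r_z\|_2^2)=o(|\delta|^2).$$

Hence the second term of (20) has norm at most

$$|\delta|\,(E|z|^4)^{1/2}\,\big\|\xi'(V/p_\delta)^{1/2}\big\|_2+o(|\delta|).$$

The ratio $V/p_\delta$ is at most one and tends to zero wherever $\xi>0$. Also $\xi'=0$ almost everywhere on $\{\xi=0\}$. By dominated convergence the displayed bound is $o(|\delta|)$, which proves (b). □
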